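# A Sharp Trade-off between Feasibility and Multiplier Accuracy in Accelerated Primal-Dual Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an accelerated primal-dual flow for $\min\{F(x)\mid Ax=b\}$, the primal variable follows $0\in 2\ddot x+\frac{\alpha}{t}\dot x+\partial F(x)+A^\top\lambda$, while the equation for the multiplier is a design choice. We ask what the best law $\dot\lambda=G(t,x,\dot x)$ can achieve. Suppose that feasibility of order $\mathcal O(t^{-p})$ is required, with $p>\alpha/6$. For smooth convex objectives with quadratic growth on the feasible set, the best multiplier error that can be guaranteed is $\mathcal O(t^{-q})$ with $p+q=\alpha/3$. The lower bound allows arbitrary nonlinear $G$ and holds for almost every initial state. An explicit linear law attains it, and for $p\ge\alpha/3$ it does so for nonsmooth objectives as well. In particular, $\mathcal O(t^{-\alpha/3})$ is the optimal rate with bounded multipliers. We also determine how fast the multiplier must diverge if the faster rates known for flat unconstrained problems are to be recovered.

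## 1 Introduction

We start from the problem

$$\min_{x\in\mathbb R^N}\{F(x)\mid Ax=b\},\tag{1}$$

where $F:\mathbb R^N\to\mathbb R$ is convex and $A\in\mathbb R^{m\times N}$ has rank $m\ge1$. The solution set $X^*$ is assumed to be nonempty and bounded, and $F^*$ is the optimal value. With $\mathcal L(x,\lambda)=F(x)+\langle\lambda,Ax-b\rangle$, fix a Lagrange multiplier $\lambda^*$ and put

$$\Phi(x):=\mathcal L(x,\lambda^*)-F^*\ge0 .$$

Ishii and Narushima [1] couple the ordinary differential inclusion

$$0\in2\ddot x+\frac\alpha t\dot x+\partial_x\mathcal L(x,\lambda),\qquad t\ge t_0>0,\quad\alpha>0,\tag{2}$$

with the equation $\frac\rho t\dot\lambda=\nabla_\lambda\mathcal L(x+\dot x,\lambda)$. Their aim is the rate $\mathcal O(t^{-\gamma\alpha/(\gamma+2)})$, which is known without constraints for objectives of flatness $\gamma\ge1$. Their dual equation is one choice among many, which suggests a question.

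> *If (2) is kept and the multiplier equation may be chosen freely, which rates are possible?*

By a **multiplier law** we mean an equation

$$\dot\lambda=G(t,x,\dot x),\qquad G\in C^1.\tag{3}$$

The function $G$ may be tailored to the problem, and its growth is unrestricted. Since $\nabla_\lambda\mathcal L$ does not depend on $\lambda$, this covers dual ascent with any smooth gain and extrapolation. We say that a solution has **rates $(p,q)$** if it exists on $[t_0,\infty)$ and

$$\operatorname{dist}(x(t),X^*)\to0,\qquad\|Ax(t)-b\|=\mathcal O(t^{-p}),\qquad\|\lambda(t)-\lambda^*\|=\mathcal O(t^{-q}).$$

Thus $q=0$ means that the multiplier is bounded, and $q<0$ allows it to grow.

### 1.1 Applications

In resource allocation the multiplier is a price, so both exponents matter. In sparse recovery usually only $x$ matters. An example is the least absolute deviation problem of [1],

$$\min\{\delta\|u\|_1+\|w\|_1\mid Bu-w=b\},\qquad\delta>0.$$

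It is polyhedral, so Hoffman's error bound gives the growth condition used below. Theorem 1 then yields objective error and infeasibility $\mathcal O(t^{-\alpha/3})$ with bounded multipliers, for every $\alpha>0$ and without uniqueness of the solution.

### 1.2 Related works

Because of the factor 2 in (2), the customary damping parameter is $\alpha/2$. We quote results in our normalization.

#### 1.2.1 Unconstrained dynamics

Su et al. [2] obtained $\mathcal O(t^{-2})$ for $\alpha\ge6$, and $\mathcal O(t^{-\alpha/3})$ under strong convexity. Attouch et al. [3] proved $\mathcal O(t^{-\alpha/3})$ for convex objectives when $\alpha\le6$. Aujol et al. [4] found the exponent $\gamma\alpha/(\gamma+2)$ under flatness and growth conditions, and Sebbouh et al. [5] allowed perturbations. We also borrow the device of projecting the trajectory onto a non-singleton solution set, as in [6].

#### 1.2.2 Primal-dual dynamics

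For the flow of Zeng et al. [7], whose dual equation has second order, Boţ and Nguyen [8] proved $\mathcal O(t^{-2})$ for feasibility and objective error. He et al. [9] recently improved this to $o(t^{-2})$ for $\alpha>6$.

The closest work is that of He, Hu and Fang [10], who use a first-order dual equation with extrapolation proportional to $t$. After a change of time, their fastest flow is the member $\alpha=6$, $(p,q)=(2,0)$ of the family in Section 3. Estimating feasibility by integrating the dual equation is an idea found in [10] and in Luo [11].

These papers analyze particular dual equations (Table 1). We know of no earlier lower bound covering all laws (3). Ours uses volume counting, a method familiar from data-rate bounds in control [12].

**Table 1.** Rates with vanishing damping and no time scaling.

| Study | Objective | Feasibility | Multiplier error | Optimal among laws (3) |
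|---|---|---|---|---|
| [8], $\alpha>6$ | Lipschitz gradient | $\mathcal O(t^{-2})$ | $o(1)$ | – |
| [9], $\alpha>6$ | $C^1$ | $o(t^{-2})$ | $o(1)$ | – |
| [10], $\alpha\ge6$ | differentiable | $\mathcal O(t^{-2})$ | $\mathcal O(1)$ | – |
| Here, $p\ge\alpha/3$ | nonsmooth, growth if $\alpha>6$ | $\mathcal O(t^{-p})$ | $\mathcal O(t^{p-\alpha/3})$ | yes |
| Here, $p>\alpha/6$ | smooth, growth if $\alpha>6$ | $\mathcal O(t^{-p})$ | $\mathcal O(t^{p-\alpha/3})$ | yes |

### 1.3 Motivations and contributions

One might hope that a well-designed dual equation makes the constraint harmless. We show that the two exponents instead share a fixed budget:

$$\boxed{\,p+q=\alpha/3\,}$$

- A linear law attains every point of this line with $p>\alpha/6$. Quadratic growth is needed only on the feasible set, and only if $\alpha>6$ (Theorem 1).
- No law does better, except from a null set of initial states. This is so already for every least-norm problem. If $p>1+\alpha/4$, it is so for every nondegenerate $C^3$ problem (Theorem 3). Theorem 4 gives a version without prescribed exponents.
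- For smooth objectives, the exponent $\gamma\alpha/(\gamma+2)$ is attained whenever it exceeds 2, with multipliers of order $t^{\gamma\alpha/(\gamma+2)-\alpha/3}$ (Theorem 2). This growth is unavoidable (Corollary 1).

No result of [1] is used. Remark 3 explains a conflict between Theorem 3 and an estimate stated there.

### 1.4 Organization of the paper

Section 2 collects the geometric conditions. Section 3 constructs the optimal laws, and Section 4 proves the lower bounds. Section 5 discusses their scope.

## 2 Local geometry of convex functions

Let $\mathcal F=\{x\mid Ax=b\}$, $A^+=A^\top(AA^\top)^{-1}$ and $P=I-A^+A$. Let $\Pi$ be the projection onto $X^*$, and let $d(x)=\|x-\Pi x\|$. We always write

$$r=Ax-b,\qquad z=A^+r,\qquad y=x-z\in\mathcal F,\qquad\mu=\lambda-\lambda^*.$$

Since $z\perp\ker A$, we have $\Pi x=\Pi y$ and $d(x)^2=d(y)^2+\|z\|^2$. The letter $C$ denotes constants independent of time.

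### 2.1 Flatness and growth conditions on the feasible set

On $\mathcal F$ we have $\Phi=F-F^*$. We impose the conditions of [4] on this restriction, in a form that is uniform along $X^*$.

**Definition 1 (Flatness and Growth conditions).** Each inequality below is required for all $y\in\mathcal F$ with $d(y)\le\varepsilon$, for some $\varepsilon>0$.

(i) $\mathbf{H_01}(\gamma)$, $\gamma\ge1$: $\ \gamma\Phi(y)\le\langle\zeta,y-\Pi y\rangle$ for all $\zeta\in\partial\Phi(y)$.

(ii) $\mathbf{H_02}(2)$: $\ K\,d(y)^2\le\Phi(y)$, with a constant $K>0$.

### 2.2 Flatness conditions for the Lagrangian function

**Definition 2 (Flatness of the Lagrangian).** Each inequality below is required for all $x\in\mathbb R^N$ with $d(x)\le\varepsilon$, for some $\varepsilon>0$.

(i) $\mathbf{H1}(\gamma)$, $\gamma\ge1$: $\ \gamma\Phi(x)\le\langle\zeta,x-\Pi x\rangle$ for all $\zeta\in\partial\Phi(x)$.

(ii) $\mathbf{H3}(\nu)$, $1\le\nu\le2$: $\ \Phi(x)\le C\,d(x)^\nu$.

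When the saddle point is unique, (i) is the Flatness condition of [1]. We need only the weaker condition (ii).

**Lemma 1 (Consequences of the geometry).**

(i) $\mathbf{H3}(1)$ always holds, and $\mathbf{H3}(2)$ holds if $\nabla F$ is locally Lipschitz. Moreover, $\mathbf{H1}(\gamma)$ implies $\mathbf{H3}(\min\{\gamma,2\})$.

(ii) If $\Phi(x_k)\to0$ and $Ax_k\to b$, then $d(x_k)\to0$.

(iii) Under $\mathbf{H3}(\nu)$ and $\mathbf{H_02}(2)$, on every bounded set we have $d(x)^2\le C(\Phi(x)+\|r\|^\nu)$.

*Proof.* (i) The first two claims hold because $\Phi$ is Lipschitz on bounded sets and, in the smooth case, $\nabla\Phi=0$ on $X^*$. For the third, let $0<d(x)\le\varepsilon$ and $u=(x-\Pi x)/d(x)$. All points $\Pi x+\tau u$, $\tau\ge0$, project onto $\Pi x$. Hence $\varphi(\tau)=\Phi(\Pi x+\tau u)$ satisfies $\tau\varphi'\ge\gamma\varphi$ a.e. on $(0,\varepsilon)$. So $\tau^{-\gamma}\varphi$ is nondecreasing, and $\Phi(x)\le(d(x)/\varepsilon)^\gamma\max_{d\le\varepsilon}\Phi$.

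(ii), (iii) The point $w=\frac12(y+\Pi x)=\frac12x+\frac12(\Pi x-z)$ is feasible, and $d(w)=d(y)/2$. Convexity gives

$$2\Phi(w)\le\Phi(x)+\Phi(\Pi x-z).$$

The restriction of $\Phi$ to $\mathcal F$ has compact level sets because $X^*$ is bounded. This proves (ii). By compactness, $\mathbf{H3}(\nu)$ and $\mathbf{H_02}(2)$ extend to bounded sets with other constants. Thus $d(y)^2\le C(\Phi(x)+\|z\|^\nu)$ there, and (iii) follows. ∎

**Lemma 2 (Differentiation along a trajectory).** Let $x(\cdot)$ be $C^1$ and $\pi(t)=\Pi x(t)$. Then $\pi$ and $\Phi(x)$ are locally Lipschitz in $t$, and for a.e. $t$,

$$A\dot\pi=0,\qquad\langle x-\pi,\dot\pi\rangle=0,\qquad\langle\dot x,\dot\pi\rangle\ge0,\qquad\tfrac d{dt}\Phi(x)=\langle\zeta,\dot x\rangle\quad\forall\zeta\in\partial\Phi(x).$$

*Proof.* The maps $\Pi$ and $\Phi$ are locally Lipschitz, and $A\pi=b$. The function $\tau\mapsto\langle x(t)-\pi(t),\pi(\tau)\rangle$ is maximal at $\tau=t$, which gives the second relation. The third follows from monotonicity of $\Pi$. The last holds because $\tau\mapsto\Phi(x(\tau))-\langle\zeta,x(\tau)\rangle$ is minimal at $\tau=t$. ∎

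## 3 Continuous dynamical systems

Throughout this section,

$$s=\alpha/3,\qquad p>s/2,\qquad q=s-p,\qquad\rho>0.$$

In particular $|q|<p$. We consider the flow

$$\begin{cases}0\in2\ddot x+\dfrac\alpha t\dot x+\partial_x\mathcal L(x,\lambda),\\[6pt]0=\dfrac{\rho}{p\,t^{p-q-1}}\dot\lambda-\nabla_\lambda\mathcal L\Big(x+\dfrac tp\dot x,\lambda\Big).\end{cases}\tag{4}$$

A solution has $x\in C^1$, has $\dot x$ and $\lambda$ locally absolutely continuous, and satisfies (4) a.e. The second line is the law $\rho t^q\dot\lambda=\frac d{dt}(t^pr)$. Put

$$M=t^q\mu,\qquad U=t^pr-\rho M,\qquad D=\frac\rho2\|M\|^2+\frac1{2\rho}\|U\|^2.$$

A bound on $D$ gives both desired exponents. The law implies $\dot U=-\frac{\rho q}tM$ and $t^{p-1}(sr+t\dot r)=\rho\dot M+\frac qtU$. Therefore

$$\dot D=t^{s-1}\langle\mu,sr+t\dot r\rangle-\frac{2q}t\langle M,U\rangle.\tag{5}$$

The last term has no sign, and its coefficient is not integrable. We cancel it by moving the reference point of the Lyapunov function off the feasible set. For $\chi\in\{0,1\}$ and $0<\theta\le s$, define

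$$h=\chi\frac{2q}s\,t^{-p}A^+U,\qquad e=x-\pi-h,\qquad v=se+t\dot x,\qquad\xi=s\Big(1+\frac s2-\theta\Big),$$

$$\mathcal E(t)=t^2\Phi(x)+\|v\|^2+\xi\|e\|^2+t^{2-s}D,\qquad\mathcal H(t)=t^{\theta-2}\mathcal E(t).$$

**Lemma 3 (Upper bound for the Lyapunov function).** Along any solution of (4), for a.e. $t$,

$$\begin{aligned}\mathcal H'\le{}&s\,t^{\theta-1}\Phi(\pi+h)-2t^{\theta-2}\langle sv+\xi e,\dot h\rangle+(\theta-2)(s^2+\xi)\,t^{\theta-3}\|e\|^2\\&-t^{\theta-s-1}\big[(s-\theta)D+2(1-\chi)q\langle M,U\rangle\big].\end{aligned}\tag{6}$$

*Proof.* Write $2\ddot x=-\frac{3s}t\dot x-\zeta-A^\top\mu$ with $\zeta\in\partial\Phi(x)$. Then

$$\dot v=\Big(1-\frac s2\Big)\dot x-\frac t2(\zeta+A^\top\mu)-s(\dot\pi+\dot h).$$

Since $Av=sr+t\dot r-2\chi q\,t^{-p}U$, equation (5) becomes

$$\dot D=t^{s-1}\langle\mu,Av\rangle-\frac{2(1-\chi)q}t\langle M,U\rangle.$$

In $t^{3-\theta}\mathcal H'=t\mathcal E'+(\theta-2)\mathcal E$, the terms containing $\langle\mu,Av\rangle$ and $\langle\zeta,\dot x\rangle$ cancel. What remains is

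$$\begin{aligned}t^{3-\theta}\mathcal H'={}&t^2\big(\theta\Phi(x)-s\langle\zeta,e\rangle\big)-2t\langle sv+\xi e,\dot\pi+\dot h\rangle\\&+(2-s)\langle v,t\dot x\rangle+2\xi t\langle e,\dot x\rangle+(\theta-2)\big(\|v\|^2+\xi\|e\|^2\big)\\&-t^{2-s}\big[(s-\theta)D+2(1-\chi)q\langle M,U\rangle\big].\end{aligned}$$

By the choice of $\xi$, the second line equals

$$-(s-\theta)t^2\|\dot x\|^2+(\theta-2)(s^2+\xi)\|e\|^2.$$

Convexity and $\theta\le s$ give $\theta\Phi(x)-s\langle\zeta,e\rangle\le s\Phi(\pi+h)$. Finally $h\perp\ker A$, so Lemma 2 gives $\langle e,\dot\pi\rangle=0$ and $\langle v,\dot\pi\rangle\ge0$. ∎

**Theorem 1 (Convergence rates on the line $p+q=\alpha/3$).** Assume $\mathbf{H3}(\nu)$, and let $p=\alpha/3$ or $p>\alpha/(3\nu)$. If $\alpha>6$, assume also $\mathbf{H_02}(2)$. Then (4) has a solution from every initial state. Every maximal solution has rates $(p,\alpha/3-p)$ and satisfies

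$$\Phi(x(t))=\mathcal O(t^{-\alpha/3}),\qquad|F(x(t))-F^*|=\mathcal O\big(t^{-\min\{p,\alpha/3\}}\big).$$

In particular, every $p\ge\alpha/3$ is allowed for nonsmooth $F$, and every $p>\alpha/6$ is allowed if $\nabla F$ is locally Lipschitz.

*Proof.* In first-order form, the right-hand side of (4) is upper semicontinuous with nonempty compact convex values. Such inclusions have local solutions [13, Chapter 2].

*Step 1: a preliminary bound.* Take $\chi=0$ and $\theta=\min\{s,2\}$. Then $h=0$ and $\xi\ge0$. Since $|\langle M,U\rangle|\le D\le t^{s-\theta}\mathcal H$, inequality (6) gives

$$\mathcal H'\le\max\{2|q|-s+\theta,0\}\,\mathcal H/t.$$

On bounded time intervals, $v$ and $\lambda$ are therefore bounded. So are $x$ and $\dot x$, because $t\dot x=v-s(x-\pi)$. Hence maximal solutions are global. Moreover,

$$D=\mathcal O\big(t^{\max\{2|q|,\,s-\theta\}}\big)=o(t^{2p}),$$

so $t^{-p}U\to0$.

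*Step 2: the shifted reference point.* From now on $\chi=1$, and $h\to0$ by Step 1. For any $\theta\in(0,s]$, put

$$\mathcal H_+=1+t^{\theta-2}\big(t^2\Phi(x)+\|v\|^2+|\xi|\|e\|^2+t^{2-s}D\big).$$

The definitions and $\dot U=-\rho qM/t$ give

$$\|r\|+\|h\|+t\|\dot h\|\le Ct^{-p+(s-\theta)/2}\mathcal H_+^{1/2},\qquad\|sv+\xi e\|\le Ct^{1-\theta/2}\mathcal H_+^{1/2}.\tag{7}$$

If $p=s$, then $h=0$ and the first two terms of (6) vanish. Otherwise $p\nu>s$. By $\mathbf{H3}(\nu)$, (7) and $\nu\le2$, these two terms are then at most

$$C\big(t^{s-1-p\nu}+t^{s/2-2-p}\big)\mathcal H_+$$

for large $t$. In both cases there is an integrable $\omega\ge0$ such that, for large $t$,

$$\mathcal H'\le\omega(t)\mathcal H_++(\theta-2)(s^2+\xi)\,t^{\theta-3}\|e\|^2.\tag{8}$$

For $\theta=\min\{s,2\}$, the last term is nonpositive and $\mathcal H_+=1+\mathcal H$. Grönwall's inequality shows that $\mathcal H_+$ is bounded.

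*Step 3: the case $s>2$.* Step 2 applies with $\theta=2$ and $\xi>0$, so $e$ and $x$ are bounded. Now take $\theta=s$. Lemma 1(iii), (7) and $p\nu\ge s$ give

$$\|e\|^2\le C\big(\Phi(x)+\|r\|^\nu+\|h\|^\nu\big)\le Ct^{-s}\mathcal H_+.$$

Thus $\mathcal H_+-(1+\mathcal H)=2|\xi|t^{s-2}\|e\|^2\le Ct^{-2}\mathcal H_+$. For large $t$ we obtain $\mathcal H_+\le2(1+\mathcal H)$, and (8) becomes

$$\mathcal H'\le C\big(\omega(t)+t^{-3}\big)(1+\mathcal H).$$

Again $\mathcal H_+$ is bounded.

We have now bounded $\mathcal H_+$ with $\theta=s$ for every $s>0$. So $D$ and $t^s\Phi(x)$ are bounded. Lemma 1(ii) and the identity $F(x)-F^*=\Phi(x)-\langle\lambda^*,r\rangle$ finish the proof. ∎

Fast feasibility lets the geometry of $F$ on $\mathcal F$ govern the objective error. For differentiable $F$, applying $P$ to (2) gives

$$2\ddot y+\frac\alpha t\dot y+P\nabla\Phi(y)=g(t),\tag{9}$$

where $g=P(\nabla\Phi(y)-\nabla\Phi(x))$. We treat $g$ as a perturbation, following the method of [4, 5].

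**Theorem 2 (Convergence rate under $\mathbf{H_01}(\gamma)$ and $\mathbf{H_02}(2)$).** Let $\nabla F$ be locally Lipschitz, and assume $\mathbf{H_01}(\gamma)$ and $\mathbf{H_02}(2)$. Suppose that $p=\frac{\gamma\alpha}{\gamma+2}>2$. Then the solutions of (4) satisfy

$$|F(x(t))-F^*|+\|Ax(t)-b\|=\mathcal O\big(t^{-\frac{\gamma\alpha}{\gamma+2}}\big),\qquad\|\lambda(t)\|=\mathcal O\big(t^{\frac{2\alpha(\gamma-1)}{3(\gamma+2)}}\big).$$

*Proof.* Since $p\ge\alpha/3$, Theorem 1 gives the bounds on $r$ and $\lambda$. It also gives $d(x)\to0$, so $g=\mathcal O(t^{-p})$. In this proof let

$$\sigma=\frac\alpha{\gamma+2},\qquad e=y-\pi,\qquad v=\sigma e+t\dot y,\qquad\xi=\sigma\Big(1-\frac p2\Big),$$

$$\mathcal W=t^p\Phi(y)+t^{p-2}\big(\|v\|^2+\xi\|e\|^2\big).$$

As $\alpha=p+2\sigma$, we have $\dot v=(1-\frac p2)\dot y-\frac t2(P\nabla\Phi(y)-g)-\sigma\dot\pi$. Differentiating and using Lemma 2, we find

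$$\mathcal W'\le\sigma t^{p-1}\big(\gamma\Phi(y)-\langle\nabla\Phi(y),e\rangle\big)+(p-2)(\sigma^2+\xi)t^{p-3}\|e\|^2+t^{p-1}\langle g,v\rangle.$$

For large $t$, flatness makes the first term nonpositive. Growth gives $\|e\|^2\le C\Phi(y)$, and hence $\mathcal W\ge\frac12t^p\Phi(y)+t^{p-2}\|v\|^2$. Therefore

$$\mathcal W'\le C\big(t^{-3}+t^{-p/2}\big)(1+\mathcal W),$$

and $\mathcal W$ is bounded. Finally, $|F(x)-F^*|\le\Phi(y)+C\|z\|$. ∎

## 4 Lower bounds for arbitrary multiplier laws

We now couple (2) with any law (3), for two kinds of convex problems.

- *Case 1.* $F\in C^2$ and $F(x)=f_1(Px)+f_2(Ax)$. This includes $F(x)=\frac12\|x-c\|^2$ for all $A$, $b$, $c$.
- *Case 2.* $F\in C^3$, and $\nabla^2F(x^*)$ is positive definite on $\ker A$ at a solution $x^*$. This solution is then unique.

In both cases the vector field is $C^1$. "Almost every" refers to Lebesgue measure on the initial states $(x,\dot x,\lambda)(t_0)\in\mathbb R^{2N+m}$.

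The idea is that each constraint contributes three coordinates $z,\dot z,\mu$. Under rates $(p,q)$ their sizes are at most of order $t^{-p}$, $t^{-(p+q)/2}$ and $t^{-q}$. Whatever $G$ is, their volume contracts only like $t^{-\alpha/2}$. The first lemma is a form of Landau's interpolation inequality.

**Lemma 4 (Velocity bound).** Let $T\ge1$ and $0<\eta_0\le\eta_2$. Suppose that $\|z\|\le\eta_0$ and $\|2\ddot z+\frac\alpha t\dot z\|\le\eta_2$ on $[T,T+1]$. Then

$$\|\dot z(T)\|\le3\cdot2^{\alpha/2}\sqrt{\eta_0\eta_2}.$$

*Proof.* Integrating $(t^{\alpha/2}\dot z)'$ gives $\|\dot z(t)-(T/t)^{\alpha/2}\dot z(T)\|\le\eta_2(t-T)$. Integrate once more over $[T,T+\delta]$, where $\delta=\sqrt{\eta_0/\eta_2}\le1$. This yields

$$2^{-\alpha/2}\delta\|\dot z(T)\|\le2\eta_0+\eta_2\delta^2=3\eta_0.\qquad∎$$

**Lemma 5 (Motion along the feasible set).** In Case 2, let $y(t)\in\mathcal F$ solve (9) with $g=\mathcal O(t^{-p})$ for some $p>1+\alpha/4$. If $y\to x^*$, then $\|y-x^*\|+\|\dot y\|=\mathcal O(t^{-\alpha/4})$.

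*Proof.* Put $e=y-x^*$ and $\mathcal V=\Phi(y)+\|\dot y\|^2+\frac\alpha{2t}\langle e,\dot y\rangle$. For large $t$, $\mathcal V$ lies between two positive multiples of $\|e\|^2+\|\dot y\|^2$. By (9),

$$\mathcal V'=-\frac\alpha{2t}\Big(\|\dot y\|^2+\frac12\langle\nabla\Phi(y),e\rangle\Big)-\frac{\alpha(\alpha+2)}{4t^2}\langle e,\dot y\rangle+\Big\langle g,\dot y+\frac\alpha{4t}e\Big\rangle.$$

Taylor's formula gives $\frac12\langle\nabla\Phi(y),e\rangle=\Phi(y)+\mathcal O(\|e\|^3)$. So $W=1+t^{\alpha/2}\mathcal V$ satisfies

$$W'\le C\big(\|e\|/t+t^{-2}+t^{\alpha/4-p}\big)W.$$

Since $e\to0$, we first obtain $W=\mathcal O(t^{\alpha/4})$, and hence $\|e\|=\mathcal O(t^{-\alpha/8})$. The coefficient of $W$ is then integrable, so $W$ is bounded. ∎

**Theorem 3 (No law passes the line $p+q=\alpha/3$).** Let $G$ be any multiplier law, $p\ge\alpha/6$ and $q=\alpha/3-p$. Assume Case 1, or Case 2 with $p>1+\alpha/4$. For almost every initial state, if the solution has rates $(p,q)$, then

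$$\limsup_{t\to\infty}\ t^{\alpha/3}\,\|Ax(t)-b\|\,\|\lambda(t)-\lambda^*\|>0.\tag{10}$$

In particular, neither $\mathcal O$ can then be replaced by $o$. Rates $(p,q')$ with $p+q'>\alpha/3$ occur only from a null set of initial states.

*Proof.* *Step 1: volume.* In Case 2, use the full state $(x,\dot x,\lambda)$ and put $k=N$.

In Case 1, we have $\Phi(y+z)=\Phi(y)+\psi(z)$, where $\psi\ge0$ is $C^2$ on $\operatorname{ran}A^\top$ and $\psi(0)=0$. Thus $g=0$ in (9), and $y(\cdot)$ is determined by its own initial data. Fix these data, use the state $(z,\dot z,\lambda)$ of dimension $3m$, and put $k=m$.

Since $G$ does not depend on $\lambda$, the vector field has divergence $-\alpha k/(2t)$ in both cases. The flow map from $t_0$ to $T$ is a $C^1$ diffeomorphism from its open domain onto its image. By Liouville's formula, its Jacobian is $(T/t_0)^{-\alpha k/2}$. So for every Borel set $B$,

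$$\operatorname{vol}\{\text{initial states whose solution lies in }B\text{ at time }T\}\le(T/t_0)^{\alpha k/2}\operatorname{vol}B.\tag{11}$$

*Step 2: size of the state.* Let a solution have rates $(p,q)$. Applying $I-P$ to (2) gives

$$2\ddot z+\frac\alpha t\dot z=-(I-P)\nabla\Phi(x)-A^\top\mu.\tag{12}$$

In Case 1, $(I-P)\nabla\Phi(x)=\nabla\psi(z)=\mathcal O(t^{-p})$. In Case 2, this term is $\mathcal O(t^{-\alpha/4})$ by Lemma 5. Since $q\le\alpha/6\le p$, the right-hand side of (12) is $\mathcal O(t^{-q})$. Lemma 4 gives $\dot z=\mathcal O(t^{-\alpha/6})$. Hence there is an integer $n$ such that, for all $t\ge t_0$,

$$\begin{gathered}\|z\|\le nt^{-p},\qquad\|\dot z\|\le nt^{-\alpha/6},\qquad\|\mu\|\le nt^{-q},\\\text{and in Case 2 also}\quad\|y-x^*\|+\|\dot y\|\le nt^{-\alpha/4}.\end{gathered}\tag{13}$$

*Step 3: comparison.* Let $S(n,\epsilon,T)$ be the set of initial states whose solution is global, satisfies (13), and satisfies

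$$\min\{t^p\|z\|,\ t^q\|\mu\|\}\le\epsilon\qquad\text{for all }t\ge T.$$

This set is Borel, since the conditions can be checked at rational times. We have $p+\alpha/6+q=\alpha/2$. At time $T$, the corresponding states therefore lie in a set of volume at most

$$C_n\,\epsilon^m\,T^{-m(p+\alpha/6+q)}\,T^{-\alpha(k-m)/2}=C_n\,\epsilon^m\,T^{-\alpha k/2}.$$

By (11), $\operatorname{vol}S(n,\epsilon,T)\le C_n\epsilon^m$, uniformly in $T$. These sets increase with $T$, so their union obeys the same bound. Consequently

$$\bigcup_{n}\ \bigcap_{j}\ \bigcup_{T}S(n,1/j,T)$$

is null, where $n,j\ge1$ and $T\ge t_0$ are integers. It contains every initial state with rates $(p,q)$ for which (10) fails. In Case 1, Fubini's theorem over the initial data of $y$ completes the proof. ∎

Least-norm problems satisfy $\mathbf{H3}(2)$ and $\mathbf{H_02}(2)$. Theorems 1 and 3 therefore identify $\alpha/3-p$ as the optimal multiplier exponent for each class of problems in Theorem 1. The obstruction also appears if one asks only for a small objective error.

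**Corollary 1 (The price of flatness).** Consider $\min\{\frac12\|x\|^2\mid x_1=1\}$, which satisfies $\mathbf{H1}(\gamma)$ for all $\gamma\in[1,2]$, as well as $\mathbf{H_02}(2)$. Let $1<\gamma\le2$ and $p=\gamma\alpha/(\gamma+2)$. For every multiplier law and almost every initial state, if $x(t)\to x^*$ and $|F(x(t))-F^*|=\mathcal O(t^{-p})$, then

$$\limsup_{t\to\infty}\ t^{-\frac{2\alpha(\gamma-1)}{3(\gamma+2)}}\|\lambda(t)\|>0.$$

*Proof.* Here $F(x)-F^*=r+\frac12r^2+\frac12\|y-x^*\|^2$. Lemma 5 with $g=0$ shows that the last term is $\mathcal O(t^{-\alpha/2})$. Since $p\le\alpha/2$ and $r\to0$, we get $r=\mathcal O(t^{-p})$. If the conclusion fails, then $\mu=o(t^{p-\alpha/3})$, so the initial state belongs to the null set of Theorem 3. ∎

Nor can a law escape the trade-off by alternating between different regimes.

**Theorem 4 (Lower bound on every time scale).** Assume Case 1, and let $G$ be any multiplier law. For almost every initial state the following holds. If the solution is global, $r\to0$, and $\lambda$ grows at most polynomially, then for all sufficiently large $T$,

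$$\max_{[T,3T]}\|r\|\cdot\max_{[T,3T]}\big(\|r\|+\|\mu\|\big)\ \ge\ \frac{T^{-\alpha/3}}{(\log T)^2}.$$

*Proof.* Fix the initial data of $y$ as before. Put $T_j=2^j$ and $\delta_j=T_j^{-\alpha/3}j^{-2}$. Suppose that the inequality fails for arbitrarily large $T$. For each such $T$ choose $T_j\in[T,2T)$, so that $[T_j,T_j+1]\subset[T,3T]$.

For large $t$, the right-hand side of (12) has norm at most $C(\|z\|+\|\mu\|)$. Lemma 4 then gives $\|\dot z(T_j)\|^2\le C\delta_j$; this bound is trivial if $z$ vanishes on the interval. Hence, for some integer $n$ and infinitely many $j$, the state at time $T_j$ lies in

$$B_{n,j}=\big\{\|z\|(\|z\|+\|\mu\|)\le n\delta_j,\quad\|\dot z\|^2\le n\delta_j,\quad\|\mu\|\le T_j^n\big\}.$$

Its volume satisfies

$$\operatorname{vol}B_{n,j}\le C_n\delta_j^{m/2}\int_{\|\mu\|\le T_j^n}\min\big\{\delta_j^{m/2},\ \delta_j^m\|\mu\|^{-m}\big\}\,d\mu\le C_n\,j\,\delta_j^{3m/2}.$$

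By (11), the initial states that reach $B_{n,j}$ at time $T_j$ have volume at most $C_nj^{1-3m}$, which is summable in $j$. The Borel–Cantelli lemma, a union over $n$, and Fubini's theorem give the result. ∎

**Remark 1 (Augmented Lagrangians).** Adding $\beta(t)A^\top(Ax-b)$ to (2), with smooth $\beta$, replaces $\lambda$ by $\lambda+\beta(t)r$. This effective multiplier again obeys a law (3), so the lower bounds apply to it.

**Remark 2 (Time scaling).** Consider $0\in\ddot x+\frac at\dot x+t^\kappa\partial_x\mathcal L$, with $\kappa>-2$ and $2a+\kappa>0$. Put $\ell=1+\kappa/2$. The change of time $\tau=\sqrt2\,t^\ell/\ell$ gives (2) with $\alpha=(2a+\kappa)/\ell$. In the original time, the budget is thus $p+q=(2a+\kappa)/3$. For $\kappa=a-3$ it equals $a-1$. Hence the rate $\mathcal O(t^{-(a-1)})$ of [10] is optimal, for that primal equation, among all laws with bounded multipliers.

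**Remark 3 (The estimate in [1]).** For $\min\{x\mid x=0\}$ we have $\Phi\equiv0$, so $\mathbf{H1}(\gamma)$ holds for every $\gamma$. With $\gamma=4$ and $\alpha=3$, Theorem 1 of [1] and the Lyapunov bound in its proof would give rates $(2,0)$. Theorem 3 excludes this for almost every initial state. The discrepancy comes from Lemma 1 of [1], where Young's inequality is multiplied by a coefficient that is negative for large $t$.

## 5 Conclusions and discussions

For the primal equation (2) and $p>\alpha/6$, the damping fixes the best guaranteed sum of the feasibility and multiplier exponents at $\alpha/3$. The multiplier law decides how this sum is divided, and the linear laws (4) realize each division. If the multiplier must stay bounded, neither smoothness, strong convexity nor flatness improves the worst-case exponent $\alpha/3$.

Two questions remain open. For an individual problem outside Case 1, we prove the lower bound only under nondegeneracy and for $p>1+\alpha/4$. We also do not know whether Theorem 2 holds for nonsmooth $F$ with the same multiplier growth.

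Finally, the lower bounds concern the class (2)–(3). Damping in the dual variable, Hessian-driven damping and implicit discretization can contract volume faster, and they are not covered. A change of this kind is necessary to pass the line $p+q=\alpha/3$, since no choice of dual gain or extrapolation can do so.
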